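# A SHORT PROOF OF THE PALAIS–SMALE CRITERION FOR GENERALIZED LEVITIN–POLYAK WELL-POSEDNESS OF CONVEX PROGRAMS UNDER SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Huang and Yang: a solvable, smooth, cone-constrained convex program in a Banach space that satisfies Slater's condition and a Palais–Smale condition is Levitin–Polyak well-posed in the strongly generalized sense. The proof works with one fixed penalty function. It uses no perturbed programs, no Lagrange multiplier theorem, and no subdifferential calculus, and it quotes only the separation theorem for convex sets. Solvability may be weakened to finiteness of the optimal value. We also show that completeness of the space cannot be dropped in general, although it can be dropped for solvable programs without an abstract set constraint.

**Key words.** convex programming, generalized Levitin–Polyak well-posedness, Palais–Smale condition, exact penalty function

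## 1. Introduction.

A minimization problem is well-posed when its minimizing sequences are forced to approach its solutions. The idea is due to Tykhonov [15], and Levitin and Polyak [11] adapted it to sequences that are only asymptotically feasible. Konsulova and Revalski [10], for convex programs, and Huang and Yang [8], for general ones, measured infeasibility by the residual of the constraint. Later work deals with convex vector problems [9] and with exact penalization [5], among other topics.

Let $X$ and $Y$ be real normed spaces. We study the problem

$$\text{(P)}\qquad \min f(x)\quad \text{s.t. } x\in X_1,\quad g(x)\in K,$$

with $f:X\to R$ lower semicontinuous and $g:X\to Y$ continuous. We write $\bar v$ for its optimal value and $\bar X$ for its solution set. The distance to a set $S$ is written $d_S$, and

$$\rho(x)=d_K(g(x)).$$

ASSUMPTION 1.1. *The set $X_1\subset X$ is nonempty, closed, and convex, $K\subset Y$ is a closed convex cone, and $\bar v$ is finite. The maps $f$ and $g$ are Fréchet differentiable at each point of $X_1$. On $X_1$, $f$ is convex and $g$ is $K$-concave, that is,*

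$$g(\theta x+(1-\theta)x')-\theta g(x)-(1-\theta)g(x')\in K\quad \forall x,x'\in X_1,\ \theta\in[0,1].$$

*Slater's condition* requires that $g(x_0)\in\operatorname{int}K$ for some $x_0\in X_1$. We put

$$K^*=\{\mu\in Y^*:\mu(k)\ge0\ \ \forall k\in K\},\qquad N_{X_1}(z)=\{\xi\in X^*:\xi(x-z)\le0\ \ \forall x\in X_1\}.$$

The next two notions are taken from [8].

DEFINITION 1.1. *A sequence $\{x_n\}\subset X_1$ with $\rho(x_n)\to0$ and $\limsup_n f(x_n)\le\bar v$ is a weakly generalized Levitin–Polyak (LP) minimizing sequence. If each such sequence has a subsequence converging to a point of $\bar X$, then* (P) *is LP well-posed in the strongly generalized sense.*

DEFINITION 1.2. (P) *satisfies the Palais–Smale condition if $\{z_n\}$ has a convergent subsequence whenever $\{z_n\}\subset X_1$ and $\{\mu_n\}\subset K^*$ are such that*

(i) $\rho(z_n)\to0$;

(ii) *$\mu_n=0$ for infinitely many $n$, or $\mu_n(g(z_n))/\|\mu_n\|\to0$;*

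(iii) $d_{-N_{X_1}(z_n)}\big(\nabla f(z_n)-\mu_n\circ\nabla g(z_n)\big)\to0$.

Our subject is Theorem 2.5 of [8], the result of that paper with the most demanding proof. It supposes Assumption 1.1 and Slater's condition, that $X$ is a Banach space, that $f$ and $g$ are continuously differentiable on $X_1$, and that $\bar X\ne\emptyset$. It asserts that the Palais–Smale condition then implies LP well-posedness in the strongly generalized sense.

The only earlier proof known to us is the original one. It first converts $\rho(x_n)\to0$ into inclusions $g(x_n)\in K-t_ne$, with $e\in\operatorname{int}K$ and $t_n\to0$, which define a sequence of perturbed programs. The Lagrange multiplier theorem for (P) controls their values. Ekeland's principle is then applied on each perturbed feasible set, and the nonsmooth Karush–Kuhn–Tucker theorem, which includes the subdifferential sum rule, is applied to each resulting problem.

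We keep Huang and Yang's plan of moving $x_n$ to a nearby, almost stationary point, but we carry it out for the single function $f+r\rho$ on the fixed set $X_1$. The conversion lemma, the perturbed programs, and both appeals to multiplier theorems then disappear. Slater's condition is used in one convex combination, and one separation gives the multiplier together with (ii) and (iii).

*Remark* 1.1. The tools are classical, and our contribution is their use to shorten this proof.

(i) Exact penalization goes back to Eremin and to Zangwill [17]; see the survey [4]. The convex combination with a Slater point in Lemma 2.1 is the device behind Robinson's error bound [13].

(ii) Lemma 2.2 is Ekeland's principle [6]. Its standard proof is included to keep the paper self-contained.

(iii) Separating a convex set from a cone at a point found by such a principle is the method of Bishop and Phelps [1] and of Brøndsted and Rockafellar [3]. For approximate optimality conditions derived from Ekeland's principle or from penalty functions, see [12, 16].

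Section 2 contains the whole proof. Section 3, which that proof does not use, examines when completeness of $X$ is needed.

## 2. A sufficient condition for strongly generalized LP well-posedness.

In this section, we prove three lemmas and then the theorem. The following form of the separation theorem [14, Theorem 3.4(a)] is the only result we quote: *if $A$ and $B$ are disjoint nonempty convex subsets of a real normed space and $B$ is open, then there are a continuous linear functional $\Lambda$ and a number $\gamma$ with $\Lambda<\gamma$ on $B$ and $\Lambda\ge\gamma$ on $A$.* If $B$ is also invariant under multiplication by positive scalars, one can take $\gamma=0$.

For $r>0$, set

$$\Phi_r(x)=f(x)+r\rho(x).$$

LEMMA 2.1. *Under Assumption* 1.1 *and Slater's condition, there is $r>0$ such that*

$$\Phi_r(x)\ge\bar v+\rho(x)\quad\forall x\in X_1.\tag{1}$$

*Proof.* Choose $\delta>0$ such that $g(x_0)+y\in K$ whenever $\|y\|\le\delta$. Let $x\in X_1$ and $s>\rho(x)$, and write $g(x)=k+y$ with $k\in K$ and $\|y\|\le s$. Then

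$$\delta g(x)+s\,g(x_0)=\delta k+s\big(g(x_0)+\delta y/s\big)\in K.$$

By $K$-concavity, the point $(\delta x+sx_0)/(\delta+s)$ is feasible. Convexity of $f$ therefore gives $(\delta+s)\bar v\le\delta f(x)+sf(x_0)$. Letting $s\downarrow\rho(x)$, we obtain (1) with $r=1+(f(x_0)-\bar v)/\delta$. ∎

LEMMA 2.2 (see [6]). *Let $Z$ be a closed subset of a Banach space, and let $h:Z\to R$ be lower semicontinuous and bounded below. For any $w_0\in Z$ and $\epsilon>0$, there is $z\in Z$ such that*

$$h(z)+\epsilon\|z-w_0\|\le h(w_0)\qquad\text{and}\qquad h(z)\le h(x)+\epsilon\|x-z\|\quad\forall x\in Z.$$

*Proof.* The set $S(w)=\{x\in Z:h(x)+\epsilon\|x-w\|\le h(w)\}$ is closed and contains $w$, and $x\in S(w)$ implies $S(x)\subset S(w)$. For $j\ge1$, choose $w_j\in S(w_{j-1})$ with $h(w_j)\le\inf_{S(w_{j-1})}h+1/j$. Every $x\in S(w_j)$ satisfies $\epsilon\|x-w_j\|\le h(w_j)-h(x)\le1/j$. By completeness, the nested closed sets $S(w_j)$ have exactly one common point $z$. Hence $z\in S(w_0)$ and $S(z)=\{z\}$, which give the two inequalities. ∎

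LEMMA 2.3. *Let Assumption* 1.1 *hold, and let $r>0$ and $\epsilon\ge0$. Suppose that $z\in X_1$ satisfies*

$$\Phi_r(z)\le\Phi_r(x)+\epsilon\|x-z\|\quad\forall x\in X_1.\tag{2}$$

*Then there is $\mu\in K^*$ with $\|\mu\|\le r$ such that*

$$-\mu(g(z))=\|\mu\|\rho(z)\qquad\text{and}\qquad d_{-N_{X_1}(z)}\big(\nabla f(z)-\mu\circ\nabla g(z)\big)\le\epsilon.\tag{3}$$

*Proof.* In $X\times Y\times R$, consider the convex sets

$$A=\{(x-z,y,t):x\in X_1,\ g(x)-y\in K,\ t\ge f(x)-\Phi_r(z)\},$$

$$B=\{(u,y,t):t+\epsilon\|u\|+r\|y\|<0\}.$$

They are disjoint by (2), because $g(x)-y\in K$ implies $\rho(x)\le\|y\|$. Hence some continuous linear functional is negative on the open cone $B$ and nonnegative on $A$. Since $(0,0,-1)\in B$, we may scale it to have the form $t-\xi(u)-\mu(y)$. Negativity on $B$ gives $\|\xi\|\le\epsilon$ and $\|\mu\|\le r$. Nonnegativity on $A$, with $y=g(x)-k$, gives

$$f(x)-\mu(g(x))-\xi(x-z)+\mu(k)\ge f(z)+r\rho(z)\quad\forall x\in X_1,\ k\in K.\tag{4}$$

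Thus $\mu$ is bounded below on the cone $K$, and so $\mu\in K^*$. Taking $x=z$ and $k=0$ in (4), we get the first inequality of the chain

$$r\rho(z)\le-\mu(g(z))=\inf_{k\in K}\mu(k-g(z))\le\|\mu\|\rho(z)\le r\rho(z).$$

Equality holds throughout, which proves the first part of (3). It also shows that the right side of (4) equals $f(z)-\mu(g(z))$. So (4) with $k=0$ says that $z$ minimizes $f-\mu\circ g-\xi$ over $X_1$. Differentiating along segments of $X_1$ that start at $z$, we find that

$$\nabla f(z)-\mu\circ\nabla g(z)-\xi\in-N_{X_1}(z).$$

As $\|\xi\|\le\epsilon$, the second part of (3) follows. ∎

THEOREM 2.1. *Let $X$ be a Banach space, and let Assumption* 1.1 *and Slater's condition hold. If* (P) *satisfies the Palais–Smale condition, then it is LP well-posed in the strongly generalized sense.*

*Proof.* Take $r$ from Lemma 2.1, and consider any weakly generalized LP minimizing sequence $\{x_n\}$. Since $\limsup_n\Phi_r(x_n)\le\bar v$, there are $0<\epsilon_n\to0$ with $\Phi_r(x_n)\le\bar v+\epsilon_n^2$. Apply Lemma 2.2 to $\Phi_r$ on $X_1$, with $w_0=x_n$ and $\epsilon=\epsilon_n$. We obtain a point $z_n\in X_1$ that satisfies (2) with $\epsilon=\epsilon_n$ and, by (1),

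$$\rho(z_n)+\epsilon_n\|z_n-x_n\|\le\Phi_r(z_n)-\bar v+\epsilon_n\|z_n-x_n\|\le\Phi_r(x_n)-\bar v\le\epsilon_n^2.$$

Hence $\rho(z_n)\to0$ and $\|z_n-x_n\|\to0$. Let $\mu_n$ be given by Lemma 2.3 at $z_n$. By (3), the sequences $\{z_n\}$ and $\{\mu_n\}$ satisfy (i)–(iii) of Definition 1.2. So a subsequence of $\{z_n\}$ converges to some $\bar x\in X_1$, and the corresponding subsequence of $\{x_n\}$ has the same limit. Continuity of $g$ gives $g(\bar x)\in K$, and lower semicontinuity of $f$ gives $f(\bar x)\le\bar v$. Thus $\bar x\in\bar X$. ∎

*Remark* 2.1. (i) Theorem 2.1 contains [8, Theorem 2.5]. It does not assume that the derivatives are continuous, and $\bar X\ne\emptyset$ is now a consequence.

(ii) The Palais–Smale condition is used only for multipliers with $\|\mu_n\|\le r$.

(iii) Slater's condition is used only to obtain (1). It can be replaced by the assumption that $\inf_{X_1}\Phi_{r_0}=\bar v$ for some $r_0>0$, since (1) then holds with $r=r_0+1$. In that form the theorem allows $\operatorname{int}K=\emptyset$.

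## 3. The role of completeness.

Completeness of $X$ enters the above proof only through Lemma 2.2. The next example shows that every proof of the theorem needs some step of this kind, even when $f$ is linear, $g$ is constant, and $\bar X\neq\emptyset$.

*Example* 3.1. There exist an incomplete normed space $E$ and a nonempty, closed, bounded, convex set $C\subset E$ on which no nonzero element of $E^*$ attains its supremum (see [2, 7]). Fix $0\ne\ell\in E^*$, put $m=\sup_C\ell$, and let

$$X=E\times R,\qquad X_1=\{(tc,t):c\in C,\ t\ge0\},\qquad f(u,t)=mt-\ell(u).$$

Take $Y=R$, $K=R_+$, and $g\equiv1$. The convex cone $X_1$ is closed because $C$ is closed and bounded. Assumption 1.1 and Slater's condition hold, $\bar v=0$, and $\bar X=\{0\}$.

Let $(\eta,a)\in E^*\times R$ be normal to $X_1$ at $(tc,t)$, where $t>0$. Varying $c$ shows that $\eta$ attains its supremum on $C$, so $\eta=0$. Varying $t$ then shows that $a=0$. Hence, at every nonzero point of $X_1$, the distance in (iii) equals the constant $\|\nabla f\|>0$. A sequence satisfying (iii) is therefore eventually zero, and the Palais–Smale condition holds.

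However, if $c_n\in C$ and $\ell(c_n)\to m$, then $\{(c_n,1)\}$ is a feasible minimizing sequence with no subsequence converging to $0$. So (P) is not LP well-posed in the strongly generalized sense.

*Remark* 3.1. By the same construction, [8, Theorem 2.5] implies that no such set $C$ exists in a nonzero Banach space. This is the Bishop–Phelps theorem on the existence of support points of closed, bounded, convex sets [1].

The obstruction comes from the set $X_1$. When that constraint is absent and a solution exists, taking midpoints replaces Lemma 2.2.

PROPOSITION 3.1. *Let $X$ be a normed space, $X_1=X$, and $\bar X\ne\emptyset$. Let Assumption* 1.1 *and Slater's condition hold. If* (P) *satisfies the Palais–Smale condition, then it is LP well-posed in the strongly generalized sense.*

*Proof.* Fix $\bar x\in\bar X$. By (1), Lemma 2.3 applies with $z=\bar x$ and $\epsilon=0$. It gives $\mu\in K^*$ such that the convex function $L=f-\mu\circ g-\bar v$ satisfies $L(\bar x)=0$ and $\nabla L(\bar x)=0$. In particular, $L\ge0$. For any weakly generalized LP minimizing sequence $\{x_n\}$, we then have

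$$\bar v-f(x_n)\le-\mu(g(x_n))\le\|\mu\|\rho(x_n),$$

whence $\mu(g(x_n))\to0$ and $L(x_n)\to0$.

Since $f$ and $\rho$ are convex, the midpoints $z_n=(x_n+\bar x)/2$ also form a weakly generalized LP minimizing sequence. They therefore satisfy (i) and (ii) with $\mu_n=\mu$. To verify (iii), let $\eta>0$, and choose $t>0$ such that $L(\bar x+2u)\le2\eta t$ whenever $\|u\|\le t$. For such $u$, convexity and $L(z_n)\ge0$ give

$$\nabla L(z_n)(u)\le L(z_n+u)\le\tfrac12L(x_n)+\tfrac12L(\bar x+2u)\le\tfrac12L(x_n)+\eta t.$$

Hence $\limsup_n\|\nabla L(z_n)\|\le\eta$, and (iii) follows because $\eta$ is arbitrary. So $\{z_n\}$ has a convergent subsequence, and the same is true of $x_n=2z_n-\bar x$. Its limit lies in $\bar X$, as in the proof of Theorem 2.1. ∎

## REFERENCES

[1] E. Bishop and R. R. Phelps, *The support functionals of a convex set*, in Proc. Sympos. Pure Math. VII, AMS, Providence, RI, 1963, pp. 27–35.

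[2] J. M. Borwein and D. W. Tingley, *On supportless convex sets*, Proc. Amer. Math. Soc., 94 (1985), pp. 471–476.

[3] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

[4] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[5] M. V. Dolgopolik, *Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems*, preprint, arXiv:2508.16462, 2025.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[7] V. P. Fonf, *On supportless convex sets in incomplete normed spaces*, Proc. Amer. Math. Soc., 120 (1994), pp. 1173–1176.

[8] X. X. Huang and X. Q. Yang, *Generalized Levitin–Polyak well-posedness in constrained optimization*, SIAM J. Optim., 17 (2006), pp. 243–258.

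[9] X. X. Huang and X. Q. Yang, *Further study on the Levitin–Polyak well-posedness of constrained convex vector optimization problems*, Nonlinear Anal., 75 (2012), pp. 1341–1347.

[10] A. S. Konsulova and J. P. Revalski, *Constrained convex optimization problems: well-posedness and stability*, Numer. Funct. Anal. Optim., 15 (1994), pp. 889–907.

[11] E. S. Levitin and B. T. Polyak, *Convergence of minimizing sequences in conditional extremum problems*, Soviet Math. Dokl., 7 (1966), pp. 764–767.

[12] P. Loridan, *Necessary conditions for ε-optimality*, Math. Programming Stud., 19 (1982), pp. 140–152.

[13] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271–273.

[14] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.

[15] A. N. Tykhonov, *On the stability of the functional optimization problem*, U.S.S.R. Comput. Math. and Math. Phys., 6 (1966), pp. 28–33.

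[16] K. Yokoyama, *ε-optimality criteria for convex programming problems via exact penalty functions*, Math. Programming, 56 (1992), pp. 233–243.

[17] W. I. Zangwill, *Non-linear programming via penalty functions*, Management Sci., 13 (1967), pp. 344–358.
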